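# Linear Hysteresis for Scheduling with Reconfiguration Delay: Order-Optimal Delay at Small Slopes and Instability in Large Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optical switch transmits nothing for $\Delta_r$ slots after each change of schedule. The Adaptive MaxWeight policy therefore keeps its schedule until the weight it gives up exceeds a threshold. Existing throughput optimality proofs need a sublinear threshold, which makes delay suboptimal in heavy traffic. This paper analyzes a linear threshold of slope $h$, under bounded i.i.d. arrivals at load $\rho$. For every finite schedule set, all slopes below a constant depending only on that set are throughput optimal and give mean queue length $O(\Delta_r/(1-\rho))$. This order is optimal as $\rho\to1$, unless one schedule serves all the traffic. On the $N\times N$ crossbar, however, every slope $h\ge 64/(N-1)$ loses a fraction $\Theta(h)$ of the throughput in the worst case. Finally, suppose that the ports are equally loaded and all rates are within constant factors of $1/N$. Then a small slope independent of $N$ attains the optimal order $N^2\Delta_r/(1-\rho)$ at loads sufficiently close to one.

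## I. Introduction

A scheduler for an optical circuit switch must decide both which circuits to set up and how long to keep them. Frequent changes spend capacity on reconfiguration, while rare changes spend it on queues that have already emptied. Wang and Javidi [1] handle this conflict by hysteresis. A proposed schedule of weight $W$ replaces the current one only if it is heavier by more than $g(W)$. With MaxWeight proposals, the rule is called Adaptive MaxWeight (AMW). It uses neither the arrival rates nor the reconfiguration delay, and it is throughput optimal when $g$ increases to infinity sublinearly.

Sublinearity has a cost. At load $\rho$, only a fraction $1-\rho$ of the time can go to reconfiguration. Schedules must therefore last about $\Delta_r/(1-\rho)$ slots, and the queues grow until the threshold is of that order. For $g(x)=hx^{1-\delta}$ this gives queue lengths of order $(1-\rho)^{-1/(1-\delta)}$ in a saturated crossbar [2]. The natural choice is $\delta=0$, which also performs best in the simulations of [1]. But a linear threshold tolerates the loss of a fixed fraction $h$ of the maximum weight, however long the queues are. The usual quadratic Lyapunov argument then proves stability only for $\rho<1-h$.

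In this paper we determine when this loss of throughput is real, in three regimes.

1. On any fixed network, a small enough slope loses no throughput at all. The mean queue length is $O(\Delta_r/(1-\rho))$, with a constant that depends on the network, the slope and the arrival bound. Outdated queue information adds a term that does not depend on the load.
2. On the $N\times N$ crossbar, every slope of at least $64/(N-1)$ is unstable for some admissible Bernoulli traffic. This includes the setting $N=100$, $h=0.9$, $\delta=0$ of [1].
3. For equally loaded ports with comparable rates, in heavy traffic, the slope need not shrink with $N$. AMW is then within a factor independent of $N$ and $\Delta_r$ of the best policy that knows the traffic.

Section II describes the model, and Section III states the results. Section IV explains the mechanism and relates it to earlier work. Section V lists the questions that remain. The proofs are in the Appendix.

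## II. System Model

### A. The Network Model

There are $n$ queues, indexed by $e$, and time is slotted. The queue lengths start from $L(0)=0$ and satisfy
$$L(t+1)=L(t)-D(t)+A(t).$$
The arrivals $A_e(t)$ are independent across queues and i.i.d. over time. They take values in $\{0,\dots,A_{\max}\}$, where $A_{\max}\ge1$, and have means $\lambda_e$. We write $\|\cdot\|$ for the $\ell_1$ norm and $|\cdot|$ for the Euclidean norm.

### B. Schedules and Scheduling Policies

The feasible schedules form a set $\mathcal S\subseteq\{0,1\}^n$, and every queue is served by at least one of them. In the **$N\times N$ crossbar**, $n=N^2$ and $\mathcal S$ is the set of permutation matrices. A policy chooses $S(t)\in\mathcal S$ before observing $A(t)$.

**Definition 1.** Let $t_0=0$, and let $t_1<t_2<\cdots$ be the times at which $S(t)\ne S(t-1)$. The intervals $[t_k,t_{k+1})$ are called **frames**. For $k\ge1$, the $\Delta_r\ge1$ slots $t_k,\dots,t_k+\Delta_r-1$ are **dead**, meaning that $D(t)=0$. All other slots are **live**, and there $D_e(t)=S_e(t)\mathbf 1\{L_e(t)>0\}$.

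**Definition 2.** Let $\bar{\mathcal S}$ be the set of 0–1 vectors that lie coordinatewise below some feasible schedule. For $x\in\mathbb R^n$, the **maximum weight** and the **gap** of $s\in\bar{\mathcal S}$ are
$$W^*(x)=\max_{s'\in\bar{\mathcal S}}\langle x,s'\rangle,\qquad \Gamma(x,s)=W^*(x)-\langle x,s\rangle .$$

For $x\ge0$ the maximum is attained in $\mathcal S$, and $|x|/\sqrt n\le W^*(x)\le\sqrt n\,|x|$. The gap is $1$-Lipschitz in $x$ for $\|\cdot\|$ and $\sqrt n$-Lipschitz for $|\cdot|$.

### C. Network Stability

Let $\mathcal P$ be the convex hull of $\bar{\mathcal S}$. The **load** is $\rho=\min\{r\ge0:\lambda\in r\mathcal P\}$, and we put $\epsilon=1-\rho$. In the crossbar, $\rho$ is the largest row or column sum of $\lambda$.

**Definition 3.** The **mean queue length** is
$$\bar L=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|L(t)\|.$$
The network is **strongly stable** if $\bar L<\infty$. A policy is **throughput optimal** if this holds whenever $\rho<1$.

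## III. Main Results

### A. Adaptive Policies with Linear Hysteresis

Let a policy $\pi$ propose a schedule $\Pi(t)$ in each slot, and fix a **slope** $h\in(0,1)$. The **$h$-adaptive variant** of $\pi$ starts with $S(0)=\Pi(0)$ and sets
$$S(t)=\begin{cases}\Pi(t)&\text{if }\langle L(t),S(t-1)\rangle<(1-h)\langle L(t),\Pi(t)\rangle,\\ S(t-1)&\text{otherwise.}\end{cases}$$
This is the construction of [1] with $g(x)=hx$.

**Example 1.** If $\Pi(t)$ has maximum weight for $L(t)$, we call the policy AMW($h$). Ties may be broken arbitrarily.

**Example 2.** With a monitoring or computation delay of $\Delta_m$ slots, $\Pi(t)$ has maximum weight for $L((t-\Delta_m)_+)$.

### B. Small Slopes

We use the following condition from [1].

**Condition 1.** There is a constant $G$ such that $\Gamma(L(t),\Pi(t))\le G$ for all $t$.

**Theorem 1.** *For every schedule set $\mathcal S$ there are constants $h_{\mathcal S}>0$ and $C_{\mathcal S}<\infty$ with the following property. Let $\pi$ satisfy Condition 1 and let $0<h\le h_{\mathcal S}$. For every $\Delta_r$ and every traffic with $\rho<1$, the $h$-adaptive variant of $\pi$ satisfies*
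$$\bar L\le C_{\mathcal S}\left(\frac Gh+\frac{A_{\max}^2+A_{\max}\Delta_r/h}{1-\rho}\right).\tag{1}$$
*For an arbitrary slope $h\in(0,1)$, the network is strongly stable if $\rho<1-h$.*

The proof, in Appendix A, has two parts. The first constructs a Lyapunov function for whose gradient every nearly optimal schedule is exactly optimal. The second charges each reconfiguration to the preceding frame, whose length is proportional to the queue length.

**Corollary 1.** *For $h\le h_{\mathcal S}$, the policies of Examples 1 and 2 are throughput optimal. With $\mathcal S$, $h$ and $A_{\max}$ fixed, they satisfy $\bar L=O(\Delta_m+\Delta_r/(1-\rho))$.*

*Proof.* A gap changes by at most $nA_{\max}$ per slot. Hence Condition 1 holds with $G=nA_{\max}\Delta_m$, where $\Delta_m=0$ in Example 1. ∎

The order $\Delta_r/(1-\rho)$ cannot be improved, even with knowledge of the traffic.

**Proposition 1.** *Fix $\Delta_r$, $A_{\max}$ and a rate vector $\nu$ of load one, and let $\lambda=\rho\nu$. For any choice of a policy for each $\rho$,*
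$$\liminf_{\rho\uparrow1}\,(1-\rho)\bar L\ \ge\ \frac{(\|\nu\|-W^*(\nu))^2}{4W^*(\nu)}\,\Delta_r .$$

The right side is positive unless one schedule serves every queue that receives traffic.

### C. Instability in Large Switches

Theorem 1 cannot hold with a slope common to all networks.

**Theorem 2.** *Consider AMW($h$) on the $N\times N$ crossbar with $64/(N-1)\le h<1$. There is Bernoulli traffic of load at most $1-h/65000$ under which*
$$\liminf_{t\to\infty}\|L(t)\|/t>0\quad\text{almost surely.}$$

The proof is in Appendix E. Its traffic has zero diagonal, so no port has to send to itself. Together with the last assertion of Theorem 1, it shows that the worst-case loss of throughput at these slopes lies between $h/65000$ and $h$.

### D. Dense Traffic

The traffic in Theorem 2 is sparse and very uneven. We next consider the opposite case, which includes uniform traffic ($a=b=1$).

**Assumption 1.** The network is the $N\times N$ crossbar and $\lambda=\rho\nu$, where $\nu$ is doubly stochastic. For constants $0<a\le1\le b$, we have $a/N\le\nu_e\le b/N$ for all $e$, and $N\ge2b$.

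**Theorem 3.** *Let Assumption 1 hold, and let $0<h\le h_0:=a^2/(3\cdot10^6\,b)$. There is $\rho_0<1$, depending on $N,\nu,h,\Delta_r,A_{\max}$, such that for $\rho_0\le\rho<1$ the policy AMW($h$) satisfies*
$$\frac{N^2\Delta_r}{18h(1-\rho)}\ \le\ \bar L\ \le\ \frac{3N^2\Delta_r/h+2NA_{\max}}{1-\rho}.\tag{2}$$

The proof is in Appendix G. Its main step shows that, in the critically loaded fluid model, the maximum weight eventually stays within a factor $61/60$ of the average weight of a permutation. This holds for every $N\ge2b$ at the same slope.

**Corollary 2.** *Consider uniform Bernoulli traffic with $\rho$ sufficiently close to one, depending on $N$, $h$ and $\Delta_r$.*

*(i) For every $N\ge2$ and every $\Delta_r$, AMW($h_0$) has $\bar L=\Theta(N^2\Delta_r/(1-\rho))$, within an absolute constant factor of the optimum.*

*(ii) For large $N$, every slope at which AMW is throughput optimal gives $\bar L=\Omega(N^3\Delta_r/(1-\rho))$.*

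*Proof.* Here $\|\nu\|=N$ and $W^*(\nu)=1$, so (i) follows from (2) and Proposition 1. By Theorem 2, a throughput optimal slope is below $64/(N-1)$, and hence below $h_0$ for large $N$. The lower bound in (2) gives (ii). ∎

## IV. Discussion

### A. Queue Dynamics under Linear Hysteresis

Giving up weight is not the same as giving up capacity. A crossbar schedule that serves a nonempty queue at every bottleneck port wastes nothing there, even if another schedule is heavier. Because there are finitely many schedules, a sufficiently small relative gap is always of this harmless kind. Lemma 1 makes this precise.

The threshold, however, is a fraction of the weight of the whole switch. When $hN$ is large it can exceed the backlog of a single port. If only one port is out of balance, the schedule is held long after that port's scheduled queue empties. The wasted service raises the total weight, which in turn lengthens later frames. This feedback drives Theorem 2. Under dense traffic the scheduled queues drain together and share the threshold, so the feedback is suppressed.

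### B. Sublinear versus Linear Policies

Earlier throughput optimal MaxWeight variants for reconfiguration delay let the relative loss of weight vanish as the queues grow. Besides [1], examples are the variable-frame and switching-curve policies of Çelik, Borst, Whiting and Modiano [3] and the Biased Max-Weight policies of Hsieh, Hou and Liu [4]. The latter paper takes $O(1/\epsilon)$ queue length as its definition of delay optimality. For systems that serve one queue at a time, it proves $\mathbb E\|L\|^{1-\alpha}=O(1/\epsilon)$, where $\alpha>0$ is a policy parameter. Wang, Maguluri and Javidi [2] study AMW in saturated crossbars, again with a sublinear threshold.

Theorem 1 reaches the order $1/\epsilon$ itself, for every schedule set and traffic direction. Its last assertion is the familiar guarantee for approximate MaxWeight [5], adapted to reconfiguration delay.

Several ideas in our proofs have earlier sources. Lemma 1 is in the spirit of the convex set with flattened faces that Dupuis and Ishii [6] use for polyhedral Skorokhod problems. Related geometric inductions underlie the stability of MaxWeight at critical load [7] and its bounded sensitivity to arrival fluctuations [8]. The function $V$ and the cone $\mathcal K$ in the proof of Theorem 3 come from Maguluri and Srikant [9], although we change a coefficient of $V$ from $1$ to $3/2$. This change lets us tolerate a constant relative error in state space collapse. The use of critically loaded fluid paths to prove collapse follows [10].

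## V. Conclusion

Sublinear hysteresis is not necessary for throughput optimality. On every fixed network, a small linear threshold keeps the full throughput and gives the optimal heavy-traffic order of delay. In a large crossbar, however, no single slope is both throughput optimal and order-optimal in $N$ under uniform traffic.

Three questions remain. Our $h_{\mathcal S}$ is superexponentially small in the number of queues, while Theorem 2 only forces it to be $O(1/N)$ for the crossbar. Theorem 3 does not cover unequal port loads, or loads between $1-h$ and $\rho_0$. Finally, $h_0$ has not been optimized and is far below the slopes used in simulations.

## Appendix

We use three standard facts.

**Fact 1 (Hoffman [11]).** For a polyhedral cone $\mathcal C=\{y:\langle a_i,y\rangle\le0\text{ for all }i\}$ there is $\kappa<\infty$ such that $\operatorname{dist}(z,\mathcal C)\le\kappa\max_i\langle a_i,z\rangle_+$ for all $z$.

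**Fact 2 (Moreau [12]).** Let $f:\mathbb R^n\to\mathbb R$ be convex and $\mu>0$. The function $U(x)=\min_z\{f(z)+|x-z|^2/(2\mu)\}$ has a $(1/\mu)$-Lipschitz gradient. At the minimizer $z$, $\nabla U(x)=(x-z)/\mu\in\partial f(z)$.

Call a window of slots **$z$-typical for $\lambda$** if, in every subwindow of any length $\ell$, the arrivals to each queue $e$ differ from $\ell\lambda_e$ by at most $z$.

**Fact 3 (Hoeffding's inequality [13] with a union bound).** Fix $C',\xi>0$. For $x\ge1$, a window of at most $C'x$ slots fails to be $\xi x$-typical for the true rates with probability at most $Cx^2e^{-cx}$. The constants $C,c>0$ depend only on $C',\xi,n,A_{\max}$.

### A. Proof of Theorem 1

The following lemma, proved in Appendix B, supplies the Lyapunov function.

**Lemma 1.** *There are $\theta,\mu\in(0,1)$, depending only on $\mathcal S$, with the following property. For every $B\ge0$ there is $U:\mathbb R^n\to\mathbb R_+$ with $U(0)=0$ whose gradient $w$ is $(1/\mu)$-Lipschitz and satisfies:*

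*(a) $|w(x)|\le2|x|$, and $w(x)=0$ if $|x|\le B/2$;*

*(b) $W^*(w(x))\ge(|x|-2B)/(4\sqrt n)$ for $x\ge0$;*

*(c) if $s\in\bar{\mathcal S}$ and $\Gamma(x,s)\le\theta|x|/4$, then $\Gamma(w(x),s)=0$.*

Take $h_{\mathcal S}=\theta/(8\sqrt n)$ and $B=4\sqrt n\,(G/h+A_{\max}\Delta_r)$. The switching rule and Condition 1 give, in every slot,
$$\Gamma(L(t),S(t))\le hW^*(L(t))+G.\tag{3}$$
If $|L(t)|>B/2$, each term on the right is at most $\theta|L(t)|/8$.

Write $w=w(L(t))$. In a live slot, $D(t)$ belongs to $\bar{\mathcal S}$ and has the same weight as $S(t)$. So (a) and (c) give $\langle w,D(t)\rangle=W^*(w)$. We also have $\langle w,\lambda\rangle\le\rho W^*(w)$ and $|A(t)-D(t)|\le\sqrt nA_{\max}$. Conditioning on the history $\mathcal F_t$, which includes $S(t)$, we obtain
$$\mathbb E[U(L(t+1))-U(L(t))\mid\mathcal F_t]\le-\epsilon W^*(w)+W^*(w)\mathbf 1\{t\text{ dead}\}+\frac{nA_{\max}^2}{2\mu}.\tag{4}$$

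We now bound the contribution of the dead slots. The schedule adopted at $t_{k-1}$ has gap at most $G$ at that time, and gap more than $hW^*(L(t_k))$ at $t_k$. Therefore
$$hW^*(L(t_k))\le G+nA_{\max}(t_k-t_{k-1}).\tag{5}$$
For $t_k\le t<t_k+\Delta_r$, it follows that
$$|L(t)|\le B/4+n^{3/2}A_{\max}(t_k-t_{k-1})/h.$$
If $w\ne0$, then $|L(t)|>B/2$, so $|L(t)|$ is at most twice the last term. Since $W^*(w)\le2\sqrt n|L(t)|$, we get
$$\sum_{t<T}W^*(w(L(t)))\mathbf 1\{t\text{ dead}\}\le4n^2A_{\max}\Delta_rT/h.\tag{6}$$

Summing (4) and using (b), (6) and $U\ge0$ gives
$$\frac1T\sum_{t<T}\mathbb E|L(t)|\le2B+\frac{4\sqrt n}{\epsilon}\left(\frac{4n^2A_{\max}\Delta_r}{h}+\frac{nA_{\max}^2}{2\mu}\right).$$
This proves (1), because $\|L\|\le\sqrt n|L|$.

For an arbitrary slope, take $U(x)=\frac12(|x|-B)_+^2$. Its gradient $w=(1-B/|x|)_+x$ is $1$-Lipschitz and satisfies (a) and (b). By (3), $\langle w,D(t)\rangle\ge(1-h)W^*(w)-G$ in live slots. Hence (4) holds with $1-h-\rho$ in place of $\epsilon$ and with $G$ added on the right. The bound (6) is unchanged, so $\bar L<\infty$ when $\rho<1-h$. ∎

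### B. Proof of Lemma 1

For $F\subseteq\bar{\mathcal S}$, consider the polyhedral cone
$$\mathcal C_F=\{y:\Gamma(y,s)=0\text{ for all }s\in F\},\qquad \mathcal C_\emptyset=\mathbb R^n .$$
Let $z_F$ be the projection of $z$ on $\mathcal C_F$, so that $|z|^2=|z_F|^2+|z-z_F|^2$. By Fact 1 there is $\kappa\ge1$ such that $|z-z_F|\le\kappa\max_{s\in F}\Gamma(z,s)$ for all nonempty $F$.

Let $r(F)$ be one plus the dimension of the affine hull of $F$, with $r(\emptyset)=0$. For $0\le r\le n+1$, put $c_r=\frac12(3\kappa^2n)^{r-n-1}$. Define
$$\theta=\sqrt{c_0},\qquad \varphi(z)=\max_F\frac{|z_F|}{\sqrt{1-c_{r(F)}}}.$$
Each function $|z_F|=\max\{\langle z,y\rangle:y\in\mathcal C_F,\ |y|\le1\}$ is convex, with gradient $z_F/|z_F|$ where it is nonzero. Thus $\varphi$ is convex and positively homogeneous, and $|z|\le\varphi(z)\le\sqrt2|z|$.

We claim that for $s\in\bar{\mathcal S}$,
$$z\ne0,\quad\Gamma(z,s)\le\theta|z|\quad\Longrightarrow\quad\partial\varphi(z)\subseteq\mathcal C_{\{s\}}.\tag{7}$$
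Let $F$ attain the maximum defining $\varphi(z)$, and let $r=r(F)$. From $\varphi(z)\ge|z|$ we get $|z-z_F|^2\le c_r|z|^2$. Every member of $F'=F\cup\{s\}$ therefore has gap at most $\sqrt{nc_r}\,|z|$ at $z$. Consequently $|z_{F'}|^2\ge(1-\kappa^2nc_r)|z|^2$.

Suppose $s$ lies outside the affine hull of $F$, so that $r(F')=r+1$. Since $(1-\kappa^2nc_r)(1-c_r)>1-c_{r+1}$,
$$\frac{|z_{F'}|^2}{1-c_{r+1}}>\frac{|z|^2}{1-c_r}\ge\varphi(z)^2,$$
which is impossible. So $s$ lies in the affine hull of $F$, and $z_F\in\mathcal C_F\subseteq\mathcal C_{\{s\}}$. The set $\partial\varphi(z)$ is the convex hull of positive multiples of these vectors $z_F$. This proves (7).

Apply Fact 2 with $f=\frac12(\varphi-B)_+^2$ and $\mu=\theta/(4\sqrt n)$. Then $x=z+\mu w$, where $w\in(\varphi(z)-B)_+\partial\varphi(z)$. In particular,
$$|w|\le2|z|,\qquad\langle w,z\rangle=(\varphi(z)-B)_+\varphi(z)\ge0,\qquad|z|\le|x|\le2|z|.$$
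Property (a) follows. For (b), observe that
$$\langle w,x\rangle\ge\langle w,z\rangle\ge(|x|/2-B)_+|x|/2,$$
and that $x/\|x\|\in\mathcal P$ for nonzero $x\ge0$. For (c),
$$\Gamma(z,s)\le\theta|x|/4+\sqrt n\,\mu|w|\le\theta|z|,$$
so either $w=0$ or (7) applies. ∎

### C. Proof of Proposition 1

We may assume $\bar L<\infty$. Queue lengths have bounded increments, so $\mathbb E\|L(T)\|=o(T)$. The mean departure vector over $T$ slots is thus $T\lambda-o(T)$. It lies in $\mathcal P$ scaled by the mean number of live slots, which gives
$$\mathbb E[\text{number of dead slots before }T]\le\epsilon T+o(T).\tag{8}$$

Fix $\ell$, and let $J_t$ count the frames with a live slot in $[t-\ell,t)$. In every frame but the first, $\Delta_r$ dead slots precede the first live slot. By (8), the long-run average of $\mathbb EJ_t$ is at most $1+\ell\epsilon/\Delta_r$.

The queues that get no service in this window have total rate at least $\|\lambda\|-J_tW^*(\lambda)$, and they keep all their arrivals. The arrival vector of the window differs from $\ell\lambda$ by at most $nA_{\max}\sqrt\ell$ in expected $\ell_1$ norm. With $\eta=\|\nu\|-W^*(\nu)$, we obtain
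$$\bar L\ge\rho\ell\big(\eta-W^*(\nu)\ell\epsilon/\Delta_r\big)-nA_{\max}\sqrt\ell .$$
Take $\ell=\lceil\eta\Delta_r/(2\epsilon W^*(\nu))\rceil$ and let $\epsilon\to0$. ∎

### D. Fluid Paths

The remaining proofs concern AMW($h$) with all $\lambda_e<1$. A **fluid path** with rate $\lambda$ is a continuous function $q\ge0$ on a compact interval, with $q(t)\ne0$ throughout. The interval is divided into finitely many frames, of which the first and last may be degenerate. Each frame $[t',t'']$ has a schedule $s$ such that:

- **(F1)** $q_e(t)=\big(q_e(t')+(\lambda_e-s_e)(t-t')\big)_+$ on the frame.
- **(F2)** $\Gamma(q(t),s)\le hW^*(q(t))$ on the frame.
- **(F3)** The gap is zero at $t'$, unless the frame is the first. Equality holds in (F2) at $t''$, unless the frame is the last.

Almost everywhere, $\dot q=\lambda-s+u$. Here $u_e=(1-\lambda_e)\mathbf 1\{s_e=1,\,q_e=0\}$ is the rate of unused service.

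**Lemma 2.** *Take a sequence of sample paths and scales $x\to\infty$. On each path take a window of $O(x)$ slots that starts with queue lengths $O(x)$ and is $o(x)$-typical for $\lambda$. Divide time and queue lengths by $x$. Along a subsequence, the paths converge uniformly to a Lipschitz function $q$.*

*On any compact interval where $q\neq0$, the limit is a fluid path. Along a further subsequence, the frames in that interval converge, and cumulative unused service converges uniformly to the integral of $u$.*

*Proof.* The first claim follows from bounded increments and the Arzelà–Ascoli theorem. Where $q$ is bounded away from zero, (5) with $G=0$ bounds the scaled length of every complete frame from below. We may therefore assume that the number of frames and their schedules are constant, and that their endpoints converge.

Dead slots vanish under the scaling. Within a frame, each queue either accumulates its arrivals or is a single-server queue. Continuity of one-dimensional reflection gives (F1) and the convergence of unused service. Finally, (F2) and (F3) are limits of the switching rule, since weights change by $O(1)$ per slot. ∎

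### E. Proof of Theorem 2

Put
$$K=\lceil64/h\rceil\le N-1,\qquad\beta=\frac1{10K},\qquad\epsilon=\frac1{1000K}.$$
Each input $i\le K$ has two active queues. Its *main* queue goes to output $(i\bmod K)+1$ and has rate $1-\beta$. Its *side* queue goes to output $K+1$ and has rate $\beta-\epsilon$. All other queues stay empty. The load is $1-\epsilon\le1-h/65000$.

**Lemma 3.** *For this traffic, a fluid path on $[0,100]$ supported on the active queues, with $\|q(0)\|=1$, has $\|q(t)\|>1.1$ for some $t$.*

The lemma is proved in Appendix F. Start a *stage* at a stopping time at which $\|L\|=x$. The stage succeeds, and ends, if $\|L\|$ reaches $1.1x$ within $100x$ slots without first falling below $x/2$.

In any limit from Lemma 2, the backlog of an input falls at rate at most $\epsilon$. A limit with $\|q(0)\|=1$ therefore has $\|q\|\ge0.9$ on $[0,100]$ and is a fluid path. It follows that there are $\xi>0$ and $x_0$ such that every stage with $x\ge x_0$ and $\xi x$-typical arrivals succeeds. Otherwise, failing stages with $x\to\infty$ and $\xi\to0$ would have a limit contradicting Lemma 3.

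By Fact 3, such a stage fails with conditional probability at most $Cx^2e^{-cx}$. The values of $x$ grow geometrically along successful stages. For large $x_0$, a run of stages started above $x_0$ thus succeeds forever with probability at least $1/2$.

From any state, the level $x_0$ is reached almost surely. Indeed, it suffices that all $2K$ active queues receive a packet in $x_0$ consecutive slots. Hence, almost surely, some run succeeds forever. During a stage of that run with initial size $x$, the time since the run began is at most $1100x$, while $\|L\|\ge x/2$. ∎

### F. Proof of Lemma 3

Suppose instead that $\|q\|\le1.1$ on $[0,100]$. As above, $\|q\|\ge0.9$. Let $x_i$ and $y_i$ be the main and side queues of input $i$, and let $X=\sum_ix_i$. At most one side queue can be scheduled, so
$$W^*=X+\max_i(y_i-x_i)_+ .\tag{9}$$

Call a frame a *side frame of input $i$* if it schedules $y_i$. The side queues receive $9.9$ units of fluid and retain at most $1.1$. Side frames therefore have total length at least $8.8$.

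Let $j(t)$ count the inputs $i\le K$ at which neither active queue is scheduled. Since $\frac d{dt}\|q\|\ge j-K\epsilon$, we have $\int j\,dt\le0.2$. Call a side frame *clean* if $j=0$ in it.

*Clean frames with large $X$ take up much time.* During side frames,
$$0.9=1-K\beta\le\dot X\le1+j,$$
so $X$ rises by at least $7.92$ during them in total.

Consider a maximal run of consecutive side frames that is followed by another frame. The next schedule has maximum weight and serves no side queue. By (9), $y_i\le x_i$ for all $i$ at that moment, so the run ends with $X\ge0.45$. Within such a run, $X$ therefore rises at least as much above the level $0.22$ as below it. A final run contributes at most $0.22$ below that level.

The total rise above $0.22$ is thus at least $(7.92-0.22)/2=3.85$. Frames that are not clean account for at most $2\int j\,dt\le0.4$ of it. In clean frames $\dot X\le1$. Hence the clean side frames in which $X$ reaches $0.22$ have total length at least $3.45$.

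*These frames belong to few inputs.* Take one of them, belonging to input $i$, that is neither the first nor the last frame of the path. In it, $y_i-x_i$ falls at rate at most $2-2\beta+\epsilon$. The same difference at any other input rises at rate at most $2\beta-\epsilon$. By (9), the gap grows at rate at most $2$.

By (F3), the gap goes from $0$ to at least $0.22h$. The frame therefore lasts at least $0.11h$, and it ends with $x_i\ge0.11h(1-\beta)$. At time $100$, input $i$ still holds at least
$$0.11h(1-\beta)-100\epsilon\ge0.1h.$$
There are at most $11/h$ such inputs. Including the inputs of the first and last frames gives at most $13/h$.

If the side frames of input $i$ have total length $\ell_i$, then $x_i(100)\ge\ell_i-100\beta$. The side frames of these inputs thus have total length at most
$$\frac{13}h\cdot\frac{10}K+1.1\le\frac{130}{64}+1.1<3.45,$$
a contradiction. ∎

### G. Proof of Theorem 3

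Here $C$ and $c$ denote positive constants that may depend on $N,\nu,h,\Delta_r,A_{\max}$, but not on $\rho$.

A *port* is a row or a column. For a queue matrix, let $R_p$ be the sum at port $p$, and let $m$ be the sum of all entries divided by $N$. Averaging over permutations gives $m\le W^*\le Nm$. For a vector $\phi$ indexed by ports, let $\hat\phi_e$ be the sum of its values at the two ports of $e$. Define
$$V=\sum_pR_p^2-\tfrac32Nm^2,\qquad v_e=\frac{\partial V}{\partial L_e}=2\hat R_e-3m.$$
Then $V\ge\|L\|^2/(2N)$, and $\langle v,s\rangle=\|L\|$ for every doubly stochastic $s$.

Let $I(t)$ be the unused service, equal to $S(t)-D(t)$ in live slots and to $0$ in dead slots. The increment of a port sum has conditional second moment at most $A_{\max}+1$. Expanding the quadratic $V$ gives
$$\begin{aligned}\mathbb E[V(t+1)-V(t)\mid\mathcal F_t]\le{}&-\epsilon\|L(t)\|+\|L(t)\|\mathbf 1\{t\text{ dead}\}\\&+\langle v(t),I(t)\rangle+2N(A_{\max}+1).\end{aligned}\tag{10}$$

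A *segment* $[t',t'')$ is a nonempty initial part of a frame, possibly the complete frame. Its *size* is $x=\|L(t')\|+t''-t'$. Its *cost* is the sum of $\langle v(t),I(t)\rangle$ over its slots. Its *terminal gap* is $\Gamma(L(t''),S(t'))$.

**Lemma 4.** *There are $C_1,x_0\in\mathbb N$ and $\xi>0$, independent of $\rho$, with the following property. Suppose a segment has size $x\ge x_0$, and the window $[(t'-C_1x)_+,\,t'+x)$ is $\xi x$-typical for $\nu$. Then:*

*(i) its cost is at most zero;*

*(ii) if it is a complete frame with terminal gap $\Gamma$, it is longer than $\Delta_r$ and $\sum_{t'\le t<t''}\|L(t)\|\ge\Gamma^2/(2h)$.*

The lemma is proved in Appendix H. Cut $[0,T)$ at the reconfiguration times. Call a resulting segment *small* if its size is below $x_0$, *good* if it meets the hypotheses of Lemma 4, and *bad* otherwise.

In a segment of size $x$, the queue lengths, the numbers $|v_e|$ and the terminal gap are at most $Cx$. Its cost is at most $Cx^2$. Assume $\epsilon\le\xi/(2C_1+2)$. A window in Lemma 4 that is $(\xi x/2)$-typical for $\rho\nu$ is then $\xi x$-typical for $\nu$.

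Apply Fact 3 and sum over all pairs $(t',x)$. The expected total cost and the expected total terminal gap of the bad segments are each at most
$$T\sum_{x\ge x_0}Cx^4e^{-cx}\le T/10,\tag{11}$$
after enlarging $x_0$.

*Upper bound.* The expected total unused service before $T$ is at most $\epsilon NT+\mathbb E\|L(T)\|$. The small segments therefore have expected total cost at most $Cx_0(\epsilon NT+\mathbb E\|L(T)\|)$.

At a reconfiguration time, $\|L\|\le NW^*\le N\Gamma/h$, where $\Gamma$ is the terminal gap of the frame just ended. That gap is at most the number of arrivals and departures in the frame. The expected sum of these gaps is thus at most $2NT$. Allowing for arrivals during dead slots, we get
$$\mathbb E\sum_{t<T}\|L(t)\|\mathbf 1\{t\text{ dead}\}\le(2N^2\Delta_r/h+N\Delta_r)T.$$

Now sum (10). The quantity $Cx_0\|L(T)\|-V(T)$ is bounded above by a constant, so
$$\epsilon\bar L\le2N^2\Delta_r/h+N\Delta_r+2N(A_{\max}+1)+\tfrac1{10}+Cx_0N\epsilon .$$
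For small $\epsilon$ this gives the upper bound in (2). In particular, (8) holds.

*Lower bound.* Follow the weight of the schedule in use. It starts at zero and is never negative. It falls by one at each departure, rises by one at each arrival to a scheduled queue, and jumps by the terminal gap at each reconfiguration. Arrivals to scheduled queues have rate at most $b\le N/2$. The terminal gaps of the complete frames therefore have expected sum at least $(\rho N-N/2)T-o(T)$.

Every frame but the first contains a dead slot. By (8), small frames contribute at most $Cx_0\epsilon T+o(T)$ to that sum. By (11), bad frames contribute at most $T/10$. For small $\epsilon$ and large $T$, the good complete frames thus contribute at least $NT/3$.

By (8) and Lemma 4(ii), their expected number is at most $\epsilon T/\Delta_r+o(T)$. Lemma 4(ii) and the Cauchy–Schwarz inequality give
$$\sum_{t<T}\mathbb E\|L(t)\|\ge\frac1{2h}\cdot\frac{(NT/3)^2}{\epsilon T/\Delta_r+o(T)},$$
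which is the lower bound in (2). ∎

### H. Proof of Lemma 4

By linear programming duality for bipartite matching, each $q\ge0$ has a vector $\phi\ge0$ with $Z:=\hat\phi-q\ge0$ and $\sum_p\phi_p=W^*$. Put $\gamma=W^*-m$. For every permutation $s$,
$$\langle Z,s\rangle=\Gamma(q,s),\qquad\|Z\|=N\gamma,\qquad W^*-\langle q,\nu\rangle=\langle Z,\nu\rangle\ge a\gamma.\tag{12}$$
Summing $q\le\hat\phi$ over rows and columns gives $R_p\le N\phi_p+W^*$ and $\hat R_e\le N\hat\phi_e+W^*$. Hence
$$\hat R_e\le Nq_e+W^*\quad\text{for every }e\text{ in a maximum weight schedule.}\tag{13}$$

Along a fluid path with rate $\nu$, a scheduled nonempty queue drains at rate between $1/2$ and $1$. Moreover $0\le\dot R_p\le1$, $0\le\dot m\le1$ and $\dot W^*\le b$. The next lemma is proved in Appendix I.

**Lemma 5.** *There is an integer $C_1$ such that every fluid path with rate $\nu$, starting at time $0$, satisfies $W^*(q(t))\le\frac{61}{60}m(t)$ for $t\ge C_1m(0)$.*

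Suppose Lemma 4 fails with this $C_1$. Take counterexamples with $x\to\infty$ and $\xi\to0$, move $t'$ to the origin, and scale by $x$. Along a subsequence, the schedule $s$ of the segment is constant and its scaled length tends to some $\tau\in[0,1]$.

By Lemma 2 we may assume that the paths converge to $q$ on an interval $[-c_1,1]$. Here either $c_1=C_1$ or $q(-c_1)=0$, because $L(0)=0$. The function $m$ is nondecreasing, and $\|q(0)\|=1-\tau$.

If $q(0)=0$, then $\tau=1$ and $q(t)=t(\nu-s)_+$. The schedule would have weight zero while $W^*>0$, contrary to the switching rule. So $m(0)>0$.

The function $t+C_1m(t)$ is positive at $0$ and nonpositive at $-c_1$. It vanishes at some negative time, at which $m>0$. From that time on, $q$ is a fluid path. Lemma 5 then gives $W^*\le\frac{61}{60}m$ on $[0,1]$.

Fix $t\in[0,\tau]$ and write $m=m(t)$. For scheduled $e$, let $\sigma_e=q_e(0)-q_e(t)\ge0$. Since $s$ has maximum weight at time $0$, (F2) gives
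$$\sum_{e:\,s_e=1}\sigma_e\le\tfrac{61}{60}m-(1-h)m\le m/50.\tag{14}$$
Some scheduled queue is nonempty at $t$, and every such queue has $\sigma_e\ge t/2$. Hence $t\le m/25$ and $m(0)\ge0.96m$.

For a scheduled queue that is empty at $t$, (13) at time $0$ gives
$$\hat R_e(t)\le N\sigma_e+W^*(q(0))+2t\le N\sigma_e+1.1m.$$
Therefore
$$v_e(t)\le2N\sigma_e-0.8m.\tag{15}$$

Let $\tau_*=m(0)/(4N)$. If $t\le\tau_*$, then $\sigma_e\le t$, so each empty scheduled queue has $v_e(t)\le-0.3m$. If $t>\tau_*$, then by (14) at most $m/(25t)<N/2$ scheduled queues are nonempty. In that case (14) and (15) give
$$\langle v,u\rangle\le2N\cdot\frac m{50}-0.8m\cdot\frac N4<0.$$

If $\tau>\tau_*$, the cost divided by $x^2$ thus converges to $\int_0^\tau\langle v,u\rangle\,dt<0$. If $\tau\le\tau_*$, then for large $x$ every unit of unused service in the segment has $v_e<0$. Otherwise a limit point would give an empty scheduled queue with $v_e\ge0$ at a time $t\le\tau_*$. In both cases (i) holds for large $x$.

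For complete frames, the scaled terminal gap tends to $\Gamma=hW^*(q(\tau))>0$. The gap grows at rate at most $N+b\le1.5N$, so $\tau\ge\Gamma/(1.5N)>0$. On $[0,\tau]$,
$$\|q\|\ge Nm(0)\ge0.96\cdot\tfrac{60}{61}\cdot N\Gamma/h.$$
Thus $\int_0^\tau\|q\|\,dt>\Gamma^2/(2h)$, and (ii) also holds for large $x$. This contradicts the choice of the counterexamples. ∎

### I. Proof of Lemma 5

Say that a property holds *eventually* if it holds at all times $t\ge Cm(0)$ of the path, where $C$ depends only on $N,a,b,h$. Since $m(t)\le m(0)+t$, we may wait a further time $Cm(t)$ any bounded number of times.

We prove that if $W^*\le rm$ eventually, where $1\le r\le N$, then $W^*\le(1+r/100)m$ eventually. Starting from $r=N$, the iterates tend to $100/99<61/60$, so this suffices. Put $M=rm$, which is nondecreasing.

*Step 1: Long frames occupy little time.* A frame in progress at time $t$ ends before $t+2Nm(t)$. Otherwise all its scheduled queues would empty, violating (F2). So there is $t_1\le Cm(0)$ such that every frame in progress after $t_1$ began with a maximum weight schedule, at a time from which $W^*\le M$ holds.

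Call $t\ge t_1$ *late* if the current frame began at a time $t'<t-4M(t)/N$. A scheduled queue that is nonempty at a late time held more than $2M(t)/N$ at $t'$. There are fewer than $N/2$ such queues. Hence $\dot m\ge1/4$ at late times, and
$$\int_{t_1}^t\mathbf 1_{\rm late}\le4m(t)\le4M(t).\tag{16}$$

*Step 2: The excess at a heavy port is spread over its queues.* Define
$$\psi_p=(R_p-10M)_+/N,\qquad d=(\hat\psi-q)_+ .$$
Since $R_p\le N\phi_p+W^*$, we have $\psi\le\phi$ and $d\le Z$.

At a time that is not late, (13) at time $t'$ shows that each scheduled queue satisfies
$$Nq_e(t)\ge\hat R_e(t)-M-(N+2)(t-t')\ge\hat R_e(t)-9M.$$
It follows that $d_e=0$ for scheduled $e$, and that a port with $\psi_p>0$ has no unused service. At a late time, $\dot R_p\le1<10\dot M$. Thus $\psi$ is nonincreasing, and almost everywhere on $\{d_e>0\}$,
$$\dot d_e\le s_e\mathbf 1_{\rm late}-a/N.\tag{17}$$

Fix $t>t_1$. Put $\zeta_e=0$ if $d_e$ vanishes somewhere in $[t_1,t]$, and otherwise put $\zeta_e=d_e(t_1)\le2m(t_1)$. In the latter case, (16) and (17) give $a(t-t_1)/N\le6m(t)$. So in either case
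$$\zeta_e\le\frac{12Nm(t_1)}{a(t-t_1)}\,m(t),$$
which is eventually at most $\sqrt h\,M/N$.

Integrating (17) from the last zero of $d_e$, or from $t_1$, gives
$$d_e(t)\le\zeta_e+\int_{t_1}^ts_e\mathbf 1_{\rm late},\qquad d_e(t)^2\le\zeta_e^2+2\int_{t_1}^td_es_e\mathbf 1_{\rm late}.$$
By (12) and (F2), $\langle d,s\rangle\le hM$. Using (16), we conclude that eventually
$$\text{all port sums of }d\text{ are at most }5M,\qquad|d|^2\le9hM^2.\tag{18}$$

*Step 3: The quantity $\gamma$ controls the distance to a cone.* Let $\mathcal K=\{\hat\alpha:\alpha\ge0\}$ and $\Phi=\operatorname{dist}(q,\mathcal K)^2$. The matrix $\tilde q=q+d-\hat\psi$ is nonnegative. By (18), its port sums are at most $15M$.

Let $\hat\alpha$, with $\alpha\ge0$, be the projection of $\tilde q$ on $\mathcal K$, and put $y=\tilde q-\hat\alpha$. The port sums of $y$ are nonpositive, and they vanish where $\alpha_p>0$. Hence $\alpha_p\le15M/N$.

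Write $\tilde q=(\hat\phi-\hat\psi)-(Z-d)$. The first matrix lies in $\mathcal K$, and $Z-d\ge0$. Therefore, by (12),
$$|y|^2=\langle\tilde q,y\rangle\le-\langle Z-d,y\rangle\le\langle Z-d,\hat\alpha\rangle\le30M\gamma .$$
Since $\operatorname{dist}(q,\mathcal K)\le|y|+|d|$, eventually
$$\Phi\le60M\gamma+18hM^2.\tag{19}$$

*Step 4: Both $\Phi$ and $\gamma$ become small.* Let $q_{\mathcal K}$ be the projection of $q$ on $\mathcal K$. It is nonnegative and orthogonal to $\nu-s$. Also $\langle q,u\rangle=0$. By (12) and (F2),
$$\dot\Phi=2\langle q-q_{\mathcal K},\nu-s+u\rangle\le2\langle q,\nu-s\rangle\le2(hM-a\gamma).\tag{20}$$

If $\Phi\ge138hM^2/a$, then (19) gives $a\gamma\ge2hM$, and so $\dot\Phi\le-2hM$. We always have $\Phi\le N^2m^2$, and $M$ is nondecreasing. Hence $\Phi\le138hM^2/a$ from some time $t_2\le Cm(0)$ on.

Finally, take $t\ge t_2+Nm(t_2)/b$. Since $\dot\gamma\le b$, we have $\gamma(t)\le2b(t-t_2)$. The interval of length $\gamma(t)/(2b)$ ending at $t$ therefore lies after $t_2$, and $\gamma\ge\gamma(t)/2$ on it. Integrating (20) over this interval gives
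$$0\le\Phi(t)\le\frac{138hM^2}a+\frac{\gamma}{2b}\,(2hM-a\gamma),$$
where $M$ and $\gamma$ are evaluated at $t$. Since $\gamma\le M$ and $h\le h_0$,
$$\gamma^2\le\frac{278\,bh}{a^2}M^2\le10^{-4}M^2.$$
Thus $W^*\le m+M/100=(1+r/100)m$ eventually. ∎
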